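# Rate Splitting Asymptotically Achieves the Capacity Region of the Two-User Beam-Domain Rayleigh MIMO Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of a two-user multiple-input multiple-output (MIMO) broadcast channel with statistical channel knowledge at the transmitter is determined to first order in the number of receive antennas. Each link is a jointly correlated Rayleigh fast-fading channel known to its receiver, and the two links share their transmit eigenbeams. No ordering of the users is assumed. Suppose there are $M$ transmit antennas, at most $N$ antennas per user, coupling coefficients at most $1/N$, and total power at most $PN$ with $P\ge1$. Then Gaussian rate splitting comes within $CPN(\log(eM)/N)^{1/30}$ nats of the whole region of common and private rates, where $C$ is an absolute constant. Each beam carries a common stream and at most one private stream, and the region is computed from the free deterministic equivalent of Lu, Gao and Xiao. The converse extends that deterministic equivalent from Gaussian inputs to arbitrary codes. A gap of $o(N)$ is also proved for uniform linear arrays with fixed bounded angular power spectra, fixed $P$ and $M=O(N)$. In an example, the Nair–El Gamal outer bound exceeds the sum capacity by an amount proportional to $N$.

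## I. Introduction

A massive MIMO base station (BS) can learn the statistics of its channels much more easily than their realizations. For the uplink, the capacity with such statistical channel state information (CSI) at the transmitters is well understood. Lu, Gao and Xiao [1] computed it for jointly correlated fading [2] by means of a free deterministic equivalent, and Zhuang *et al.* [3] recently treated more general correlations. These analyses need only Gaussian inputs, which are optimal for the multiple access channel.

The downlink is a broadcast channel (BC), and its optimal inputs are unknown. The fixed Gaussian MIMO BC is solved [4], [5], but the solution uses the channel matrices at the transmitter. With fading known only to the receivers, even the scalar capacity region is known in general only to within a constant gap [6], and Gaussian inputs can be strictly suboptimal [7]. Beam division [8], fading-paper coding [9], [10] and rate splitting [11] give achievable rates. The question is how much a better code could add.

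The available converses are of three kinds.

- High signal-to-noise ratio (SNR) converses [12], [13], [14] bound the degrees of freedom or their generalization. They leave open the rate per antenna at a given SNR.
- Exact regions are known for special ordered channels [13], [15] and for products of ordered channels [16], [17]. Correlated fading mixes the beams at each receiver, so it has no such product form.
- General outer bounds [18], [19] apply to every BC, but involve an optimization over arbitrary auxiliary variables.

In this paper, we determine the capacity region to first order for two users in jointly correlated Rayleigh fading with common BS eigenbeams. Common eigenbeams are the case that [1] singles out as typical of massive MIMO. The two coupling matrices are arbitrary apart from a uniform bound on their entries. We show that rate splitting along the beams loses a vanishing rate per receive antenna, provided that the SNR is bounded and the number of receive antennas grows faster than $\log M$. Thus binning, non-Gaussian codebooks and correlation across beams bring no first-order gain. To the best of our knowledge, no matching finite-SNR converse was known for this class.

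The proof has two parts. We first show that a receiver with many antennas learns as much about any codeword as a bank of parallel Gaussian channels would, up to an explicit additive term. Formulas of this type were predicted by the replica method [20], [21] and proved for inputs with independent entries [22], [23]. A converse needs them for arbitrary inputs of unbounded length. We add one antenna at a time as in [22], choose the interpolation adaptively as in [24], and control fluctuations at the minimizer of a penalized function as in [25].

We then use the two banks as auxiliary receivers, in the sense of [19], except that here they depend on the code. The estimation errors of the code at these receivers specify a rate-splitting scheme that is essentially as good as the code. This step uses the single-crossing property of the minimum mean-square error (MMSE) [26].

Section II gives the model and the problem. Section III states the results, Section IV gives the example, and Section V concludes. Appendix A collects standard tools, and Appendices B to F contain the proofs.

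*Notations:* Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line. The symbol $\odot$ is the entrywise product. Inequalities, square roots, minima $\wedge$ and maxima $\vee$ of real vectors are entrywise, and $\mathbf 1$ is the all-one vector. For $p\ge0$, we write $|p|=\sum_jp_j$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

## II. Preliminaries and Problem Formulation

### A. Channel Model

A BS with $M$ antennas serves two users with $N$ antennas each. A user with fewer antennas is represented by adding zero rows. User $k$ receives

$$y_k=\mathbf H_kx+z_k,\qquad \mathbf H_k=\mathbf V_k(\mathbf M_k\odot\mathbf W_k)\mathbf U^H. \tag{1}$$

Here $\mathbf U$ and $\mathbf V_k$ are deterministic unitary matrices, and $\mathbf M_k$ has nonnegative entries. The entries of $\mathbf W_k$ and $z_k$ are independent $\mathcal{CN}(0,1)$ variables, drawn afresh at every channel use. User $k$ knows $\mathbf H_k$, while the BS knows only its law. The coupling matrix is $\mathbf G_k=\mathbf M_k\odot\mathbf M_k$.

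The columns of $\mathbf U$ are the beams. The vector of average beam powers must lie in a compact convex set $\mathcal P\subset\mathbb R_+^M$ that is closed under decreasing coordinates. This includes a total power constraint. For block diagonal $\mathbf U$, it also includes one constraint per antenna set.

**Assumption 1.** The entries of $\mathbf G_1$ and $\mathbf G_2$ are at most $1/N$, and $|p|\le PN$ for all $p\in\mathcal P$, where $P\ge1$.

The first condition fixes the scale of the input, and $P$ then bounds the mean SNR at each receive antenna. We put

$$\varepsilon=\frac{\log(eM)}{N}.$$

By rotating the input and the outputs, we take $\mathbf U$ and $\mathbf V_k$ in (1) to be identity matrices.

### B. Free Deterministic Equivalent

Independent Gaussian signals with beam powers $p$ give the mutual information

$$\mathcal I_k(p)=\mathbb E\log\det\big(\mathbf I+\mathbf H_k\,\mathrm{diag}(p)\mathbf H_k^H\big).$$

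For $\gamma\in\mathbb R_+^M$ and $\tau\in(0,1]^N$, define

$$\ell(p,\gamma)=\sum_j\log(1+p_j\gamma_j),\qquad \psi(\tau)=\sum_i(\tau_i-1-\log\tau_i),\qquad \gamma_k(\tau)=\mathbf G_k^T\tau,$$

and

$$L_k(p,\tau)=\ell(p,\gamma_k(\tau))+\psi(\tau),\qquad \mathcal V_k(p)=\min_\tau L_k(p,\tau). \tag{2}$$

The function $L_k$ is strictly convex and coercive in $(\log\tau_i)_i$. Its minimizer $\tau_k^*(p)$ is therefore unique and continuous in $p$. It solves

$$\frac1{\tau_i}=1+\sum_j\frac{[\mathbf G_k]_{ij}\,p_j}{1+p_j[\mathbf G_k^T\tau]_j}. \tag{3}$$

Equations (2) and (3) are the deterministic equivalent of [1, Theorems 2 and 3], specialized to (1). Both $\mathcal I_k$ and $\mathcal V_k$ are nondecreasing in $p$.

For a block $X=(x_1,\dots,x_n)$ of $n$ inputs, the vectors $p$ and $\gamma$ have $nM$ entries and $\tau$ has $nN$ entries. The map $\gamma_k$ then acts on each channel use, and $\ell,\psi,L_k,\mathcal V_k$ are summed over the channel uses. We write $Y_k$ for the received block together with its channel matrices. We also need the *reference channel*

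$$X_\gamma=\sqrt\gamma\odot X+Z,\qquad Z\sim\mathcal{CN}(0,\mathbf I_{nM}).$$

### C. Problem Formulation

The BS encodes independent uniform messages $m_0,m_1,m_2$, and user $k$ must decode $(m_0,m_k)$. Beam powers are averaged over messages and time. The capacity region $\mathcal C$ is the closure of the set of rates $(R_0,R_1,R_2)$ achievable with vanishing average error probability.

A *beam split* is a triple $(p,u,v)$ of nonnegative vectors such that

$$u+v\le p,\qquad u_jv_j=0\ \text{ for every }j.$$

The private streams of users 1 and 2 have powers $u$ and $v$. The common stream has powers $p-u-v$. To allow time sharing, let the split be random with finitely many values and $\mathbb Ep\in\mathcal P$. For $F=\mathcal I$ or $F=\mathcal V$, put

$$c_k=\mathbb E[F_k(p)-F_k(u+v)],\qquad d_1=\mathbb E[F_1(u+v)-F_1(v)],\qquad d_2=\mathbb E[F_2(u+v)-F_2(u)]. \tag{4}$$

Let $\mathcal R(F)$ be the set of nonnegative triples that satisfy, for some such random split,

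$$\begin{aligned}R_0+R_1&\le c_1+d_1,\\ R_0+R_2&\le c_2+d_2,\\ R_0+R_1+R_2&\le\min(c_1,c_2)+d_1+d_2.\end{aligned} \tag{5}$$

Our goal is to bound $\mathrm{dist}(\mathcal C,\mathcal R(F))$, the Hausdorff distance in the maximum norm.

## III. Main Results

### A. Deterministic Equivalent for Arbitrary Inputs

In this subsection we fix one user and omit the index $k$.

**Theorem 1.** *Let the entries of $\mathbf G$ be at most $1/N$. Let $X$ be a random block and $\Omega$ any side information, with $(X,\Omega)$ independent of the fading and the noise.*

*(a) If $\mathbb E\|X\|^2<\infty$, then for every $\tau\in(0,1]^{nN}$,*

$$I(X;Y|\Omega)\le I(X;X_{\gamma(\tau)}|\Omega)+\psi(\tau)+2N^{-1/2}\,\mathbb E\|X\|^2.$$

*(b) Suppose that $\varepsilon\le1$ and $\|x_t\|^2\le BN$ for all $t$, where $B\ge1$. Then there is a function $S$ of $(X,\Omega)$, with finitely many values in $(0,1]^{nN}$ and entropy $H(S)\le CnN\varepsilon^{1/2}$, such that*

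$$I(X;Y|\Omega)\ge I(X;X_{\gamma(S)}|\Omega,S)+\mathbb E\psi(S)-CnNB\varepsilon^{1/14}.$$

*Proof:* See Appendix B. ∎

Thus the minimum in (2) remains valid for arbitrary inputs once a state $S$ of small entropy is revealed. The error per channel use does not depend on $n$. For Gaussian inputs no state is needed.

**Lemma 1.** *If the entries of $\mathbf G$ are at most $1/N$, then $|\mathcal I(p)-\mathcal V(p)|\le2(1+|p|/N)N^{2/3}$ for all $p\in\mathbb R_+^M$.*

*Proof:* See Appendix C. ∎

### B. Capacity Region

The next lemma turns an arbitrary input into a beam split. It involves only reference channels and has no error term.

**Lemma 2.** *Let $X$ be a random block with finite powers $p_j=\mathbb E|X_j|^2$. Let $\Omega_1,\Omega_2$ be jointly distributed with $X$, with $I(\Omega_1;\Omega_2)<\infty$. Given $\sigma_1,\sigma_2\in(0,1]^{nN}$, put*

$$r_k=\inf_\tau\big\{I(X;X_{\gamma_k(\tau)})+\psi(\tau)\big\}-I(X;X_{\gamma_k(\sigma_k)}|\Omega_k)-\psi(\sigma_k).$$

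*Then there is a deterministic beam split $(p,u,v)$ of the block such that, with $F=\mathcal V$ in (4),*

$$r_k\le c_k+d_k\quad(k=1,2),\qquad r_1+r_2-I(\Omega_1;\Omega_2)\le\min(c_1,c_2)+d_1+d_2.$$

*Proof:* See Appendix D. ∎

Fano's inequality, Theorem 1 and Lemma 2 lead to the main result.

**Theorem 2.** *For the channel (1) under Assumption 1, we have $\mathcal R(\mathcal I)\subset\mathcal C$ and*

$$\mathrm{dist}(\mathcal C,\mathcal R(\mathcal I))+\mathrm{dist}(\mathcal C,\mathcal R(\mathcal V))\le CPN\varepsilon^{1/30}.$$

*Proof:* See Appendix E. ∎

**Remark 1.** For fixed $P$, the gap is $o(N)$ whenever $\log(eM)=o(N)$. The BS may therefore have far more antennas than the users. The exponent has not been optimized, and the bound is not informative for small arrays.

### C. Uniform Linear Arrays

For uniform linear arrays, common eigenbeams need not be assumed. Let the BS consist of $J$ antenna sets of sizes $M_1,\dots,M_J$, and let

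$$\mathbf H_k=N^{-1/2}[\,\mathbf A_{1k}\ \cdots\ \mathbf A_{Jk}\,]. \tag{6}$$

The blocks are independent. Each $\mathbf A_{lk}$ is an $N\times M_l$ section of a centered, stationary, circularly symmetric Gaussian field on $\mathbb Z^2$. Its spectral density $s_{lk}$ is the joint angular power spectrum of the link. The beams are now the columns of the block diagonal matrix of discrete Fourier transforms (DFTs), and $\mathcal I_k$ is computed in this basis.

**Theorem 3.** *Fix $J$, $\beta$, $P\ge1$ and measurable spectral densities $s_{lk}:[0,1]^2\to[0,1]$. Let $N\to\infty$ with $M\le\beta N$ and $|p|\le PN$ on $\mathcal P$. Then the channel (6) satisfies $\mathcal R(\mathcal I)\subset\mathcal C$ and $\mathrm{dist}(\mathcal C,\mathcal R(\mathcal I))=o(N)$.*

*Proof:* See Appendix F. ∎

## IV. An Example

We show that Theorem 2 cannot be obtained by evaluating the Nair–El Gamal outer bound [18]. For $R_0=0$, that bound is the union, over all laws of $(U_1,U_2,x)$, of the regions

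$$R_k\le I(U_k;Y_k),\qquad R_1+R_2\le I(U_k;Y_k)+I(x;Y_{3-k}|U_k),\qquad k=1,2.$$

Let $N$ be even and $M=N^2$. Divide the beams into two halves. Let $[\mathbf G_k]_{ij}$ equal $1/N$ on the $k$-th half and $1/(2N)$ on the other half. The total power is $36N$.

Let $\mathcal I_0$ be the Gaussian mutual information for constant couplings $1/N$. It is concave and subadditive. It also satisfies $\mathcal I_0(p)\le N\log(1+|p|/N)$ and $\mathcal I_0(3p/2)\le\mathcal I_0(p)+N\log\frac32$. Moreover,

$$\mathcal I_k(p)\ge\mathcal I_0(p/2),\qquad \tfrac12(\mathcal I_1+\mathcal I_2)(p)\le\mathcal I_0(3p/4).$$

Hence

$$\tfrac12(c_1+c_2)+d_1+d_2\le\mathbb E\big[\mathcal I_0(\tfrac34p)+\mathcal I_0(\tfrac34(u+v))-\mathcal I_0(\tfrac12(u+v))\big]\le N\log28+N\log\tfrac32.$$

By Theorem 2, the sum capacity is at most $N\log42+o(N)$.

Now let $x$ be white Gaussian with total power $36N$. Write $x=U_k+w_k$ with independent Gaussian terms, where $w_k$ has total power $6N$ spread evenly over half $3-k$. For each of the covariances involved, $\mathbf H_k\,\mathrm{diag}(p)\mathbf H_k^H$ differs from its mean by $O(1)$ in mean squared Frobenius norm. Therefore, up to $o(N)$,

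$$I(x;Y_k)=N\log28,\qquad I(x;Y_k|U_k)=N\log4,\qquad I(x;Y_{3-k}|U_k)=N\log7.$$

The outer bound thus contains $R_1=R_2=N\log7-o(N)$. It exceeds the sum capacity by at least $N\log\frac76-o(N)$.

## V. Conclusion

For two users in beam-domain Rayleigh fading with bounded couplings and bounded SNR, the free deterministic equivalent determines the downlink capacity region to first order when $N/\log(eM)\to\infty$. One common and two private Gaussian streams attain it. The argument does not cover line-of-sight components, unrelated BS eigenbases for the two users, or more than two users.

## Appendix A: Prerequisites

We use four standard facts.

**(P1)** The derivative of $I(X;X_\gamma|\Omega)$ with respect to $\gamma_j$ is the MMSE of $X_j$ given $(\Omega,X_\gamma)$ [27]. Reference outputs with parameters $\gamma,\gamma'$ and independent noises are equivalent to one output with parameter $\gamma+\gamma'$. In particular, $\rho\mapsto I(X;X_{\gamma+\rho\mathbf 1}|\Omega)$ is concave, with slope in $[0,\mathbb E\|X\|^2]$.

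**(P2)** Let $x$ have conditional covariance $\mathbf K$. By linear estimation, a further observation $\sqrt h\,x+z$ lowers its MMSE by at least

$$\mathbb E\,\mathrm{tr}\big(h\mathbf K^2(\mathbf I+h\mathbf K)^{-1}\big)\ge\mathbb E\|\mathbf K\|-1/h.$$

**(P3)** Consider at most $e^\Lambda$ functions $f_a$ of a standard Gaussian vector, each $c$-Lipschitz, with $\Lambda\ge1$. By Gaussian concentration [28], $\mathrm{Var}f_a\le Cc^2$ and $\mathbb E\max_a|f_a-\mathbb Ef_a|\le Cc\sqrt\Lambda$.

**(P4)** Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^m$, and let $\xi$ be standard Gaussian. The Euclidean ball of radius $R$ is covered by at most $\exp(CR^2(\mathbb E\|\xi\|_*)^2/r^2)$ seminorm balls of radius $r$. This is the dual Sudakov inequality [28, Section 3.3].

The next lemma is the single-crossing argument of [26], in the form we need.

**Lemma 3.** *Let $\Phi(\gamma)=I(X;X_\gamma|\Omega)$, where $X$ has finite powers $p$. For every $a\ge0$ there is $\bar p$ with $0\le\bar p\le p$ such that*

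$$\Phi(\gamma)-\Phi(a)\le\ell(\bar p,\gamma)-\ell(\bar p,a)\qquad\text{whenever }\gamma\ge a\text{ or }0\le\gamma\le a.$$

*Proof:* Let $e_j(\gamma)$ be the MMSE of $X_j$. Linear estimation from the additional observation gives, for $\gamma'\ge\gamma$,

$$e_j(\gamma')\le\frac{e_j(\gamma)}{1+(\gamma'_j-\gamma_j)e_j(\gamma)}. \tag{7}$$

In particular, $e_j(a)=\bar p_j/(1+a_j\bar p_j)$ for some $\bar p_j\in[0,p_j]$. By (7), $e_j(\gamma)\le\bar p_j/(1+\gamma_j\bar p_j)$ if $\gamma\ge a$, and the reverse inequality holds if $\gamma\le a$. Integrate (P1) along the segment from $a$ to $\gamma$. ∎

## Appendix B: Proof of Theorem 1

Let $g_i$ be the $i$-th row of $\mathbf G$. At time $t$, antenna $i$ observes $w^T(\sqrt{g_i}\odot x_t)+z$ together with $w\sim\mathcal{CN}(0,\mathbf I)$. We call this *output* $(t,i)$. We shall replace outputs by reference observations, using

$$\log(1+q)=\min_{0<\tau\le1}\{\tau q+\psi(\tau)\},\qquad q\ge0, \tag{8}$$

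where the minimum is attained at $\tau=1/(1+q)$.

### A. One Output

**Lemma 4.** *Let $\xi$ be square integrable, with conditional mean zero and conditional covariance $\mathbf K$ given a $\sigma$-field $\mathcal G$. Let $y=w^T\xi+z$, where $(w,z)$ is standard complex Gaussian and independent of $(\xi,\mathcal G)$. Then*

$$\mathbb E\log(1+\|\xi\|^2)-14\,\mathbb E\|\mathbf K\|^{1/2}\le I(\xi;y|w,\mathcal G)\le\log(1+\mathbb E\|\xi\|^2).$$

*Proof:* The upper bound is the Gaussian maximum-entropy bound.

For the lower bound, let $\langle\cdot\rangle$ average over $\xi'$ drawn from the conditional law of $\xi$ given $\mathcal G$. Put $s^2=1+\|\xi\|^2$ and

$$Q=s^2e^{|y|^2/s^2}\big\langle e^{-|y-w^T\xi'|^2}\big\rangle .$$

Given $(\xi,\mathcal G)$, we have $y\sim\mathcal{CN}(0,s^2)$. Hence $I(\xi;y|w,\mathcal G)=\mathbb E\log s^2-\mathbb E\log Q$.

Still given $(\xi,\mathcal G)$, write $w=\bar\xi y/s^2+w_0$ with $w_0$ independent of $y$. Then

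$$y-w^T\xi'=(1-\alpha)y-w_0^T\xi',\qquad \alpha=\xi^H\xi'/s^2,\qquad s^2\langle|\alpha|^2\rangle\le\|\mathbf K\|.$$

Split $Q=Q_1+Q_2$ according to whether $|\alpha|\le\frac12$ or $|\alpha|>\frac12$. Integration over $y$ gives

$$\mathbb E_yQ_1=\big\langle|1-\alpha|^{-2}1_{|\alpha|\le1/2}\big\rangle\le1+6\langle|\alpha|\rangle\le1+6\|\mathbf K\|^{1/2}.$$

By Chebyshev's inequality, $Q_2\le4\|\mathbf K\|e^{|y|^2/s^2}$. Therefore $\mathbb E_y\sqrt{Q_2}\le4\|\mathbf K\|^{1/2}$.

Finally,

$$\log(Q_1+Q_2)\le Q_1-1+2\sqrt{Q_2}.$$

For $Q_2\le1$, this follows from $\log x\le x-1$. For $Q_2>1$, it follows from $\log(Q_1+Q_2)\le Q_1+\log Q_2$. Taking expectations proves the lemma. ∎

### B. Proof of Part (a)

Give the receiver the additional observation $X_{\rho\mathbf 1}$. Replace the outputs one at a time. When output $(t,i)$ is removed, add $\tau_{ti}g_i$ to the reference parameter at time $t$.

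Consider one replacement, and condition on $\Omega$ and all the other current observations. Let $q(\rho)$ be the MMSE of $\sqrt{g_i}\odot x_t$. It is nonincreasing in $\rho$ and at most $\mathbb E\|x_t\|^2/N$.

By Lemma 4 and (8), the removed output contributes at most $\tau_{ti}q(\rho)+\psi(\tau_{ti})$. Since $\tau_{ti}g_i\le\mathbf 1/N$, (P1) shows that the new observation contributes at least $\tau_{ti}q(\rho+1/N)$. The information lost is therefore at most

$$\psi(\tau_{ti})+q(\rho)-q(\rho+1/N).$$

The average of $q(\rho)-q(\rho+1/N)$ over $\rho\in[0,N^{-1/2}]$ is at most $N^{-1/2}q(0)$. These errors sum to at most $N^{-1/2}\mathbb E\|X\|^2$. Removing $X_{\rho\mathbf 1}$ at the end costs at most the same amount. ∎

### C. Proof of Part (b)

Put

$$\theta=\varepsilon^{1/14},\qquad K=\lceil\theta^{-5}\rceil,\qquad h=\theta^3/2,\qquad D=nNB.$$

Then $\|X\|^2\le D$. Since $1/N\le\varepsilon\le1$, we have $K\le\min(N,2\theta^{-5})$. Divide the antennas into $K$ groups of size at most $2N/K$.

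We construct functions $S^r$ of $(X,\Omega)$ for $0\le r\le K$. The vector $S^r$ assigns a number in $(0,1]$ to every output whose antenna lies in the first $r$ groups. Only these outputs enter $\gamma(S^r)$ and $\psi(S^r)$.

Let $\mathcal O_r(\rho)$ consist of $\Omega$, $S^r$, the outputs of the remaining groups, and $X_{\gamma(S^r)+\rho\mathbf 1}$. Define

$$I_r(\rho)=I(X;\mathcal O_r(\rho)|\Omega,S^r),\qquad \Pi_r=\min_{\rho\ge0}\Big\{I_r(\rho)+\frac D\theta(\rho-\theta)^2\Big\}+\mathbb E\psi(S^r).$$

We have

$$\Pi_0\le I(X;Y|\Omega)+D\theta,\qquad \Pi_K\ge I_K(0)+\mathbb E\psi(S^K).$$

It suffices to extend $S^r$ to $S^{r+1}$, using at most $\exp(CnN\theta^{12})$ possible extensions, so that

$$\Pi_{r+1}\le\Pi_r+CD\theta/K. \tag{9}$$

Then $S=S^K$ satisfies the required inequality, and $H(S)\le CnN\theta^7=CnN\varepsilon^{1/2}$.

*Step 1: Stability of the MMSE.* Let $\rho$ attain the minimum in $\Pi_r$, and put $m=I_r'(\rho)$. Since $0\le I_r'\le D$, we have $\theta/2\le\rho\le\theta$. Minimality and concavity give

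$$-Ds^2/\theta\le I_r(\rho+s)-I_r(\rho)-sm\le0,\qquad s\ge-\rho. \tag{10}$$

Delete group $r+1$ from $\mathcal O_r$. Call the result $\mathcal O^-$ and its conditional information $I^-$. Each deleted output carries at most $B$ nats, so $0\le I_r-I^-\le2D/K$. By concavity and (10),

$$(I^-)'(\rho)\le\frac{I^-(\rho)-I^-(\rho-h)}h\le m+\frac{Dh}\theta+\frac{2D}{Kh},$$

$$I_r'(\rho+h)\ge\frac{I_r(\rho+2h)-I_r(\rho+h)}h\ge m-\frac{4Dh}\theta.$$

Let $\Delta_t\ge0$ be the MMSE of $x_t$ given $\mathcal O^-(\rho)$ minus its MMSE given $\mathcal O_r(\rho+h)$. The last two displays and (P1) yield

$$\sum_t\Delta_t\le7D\theta^2. \tag{11}$$

*Step 2: The information carried by the group.* Put

$$E=X-\mathbb E[X|\mathcal O^-(\rho)],\qquad q_{ti}=\|\sqrt{g_i}\odot E_t\|^2.$$

Restore the deleted outputs one at a time. Let $\mathcal G$ be the information available just before output $(t,i)$ is restored. It lies between $\mathcal O^-(\rho)$ and $\mathcal O_r(\rho)$. Hence the estimation error of $x_t$ given $\mathcal G$ differs from $E_t$ by at most $\Delta_t$ in mean square. By (P2), we also have $\mathbb E\|\mathrm{Cov}(x_t|\mathcal G)\|\le\Delta_t+1/h$.

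The map $\xi\mapsto\log(1+\|\xi\|^2)$ is 1-Lipschitz. By Lemma 4, the restored output therefore adds at least

$$\mathbb E\log(1+q_{ti})-15\sqrt{(\Delta_t+1/h)/N}.$$

Sum over the group, and use the Cauchy–Schwarz inequality, (11) and $1/(hN)\le2\theta^2$. This gives

$$I_r(\rho)\ge I^-(\rho)+\mathbb E\sum_{t,i}\log(1+q_{ti})-CD\theta/K. \tag{12}$$

*Step 3: A small set of parameters.* On real vectors indexed by the antennas of the group, use the seminorm $\|\tau\|_*=\|\sum_i\tau_ig_i\|_\infty$. Its Gaussian mean is at most $C\sqrt{\log(eM)/(NK)}$. By (P4), the unit cube is covered by at most

$$\exp\big(C\log(eM)/\theta^2\big)=\exp(CN\theta^{12})$$

closed balls of radius $\theta/K$. In each ball that contains a point of the cube with positive entries, choose such a point with the smallest $\psi$.

Taking products over the $n$ channel uses gives a set $\mathcal T$ with $\log|\mathcal T|\le\Lambda$, where $\Lambda=CnN\theta^{12}\ge1$. For every parameter vector $\tau$ of the group, some $\tau'\in\mathcal T$ satisfies

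$$\psi(\tau')\le\psi(\tau),\qquad \gamma(\tau')\le\gamma(\tau)+(2\theta/K)\mathbf 1.$$

Since $\mathbb E\|E\|^2\le D$, (8) gives

$$\mathbb E\sum_{t,i}\log(1+q_{ti})\ge\mathbb E\min_{\tau\in\mathcal T}\big\{\|\sqrt{\gamma(\tau)}\odot E\|^2+\psi(\tau)\big\}-2D\theta/K. \tag{13}$$

*Step 4: From errors to information densities.* For $\tau\in\mathcal T$, add to $\mathcal O^-(\rho)$ the observation $X_{\gamma(\tau)}$ with fresh noise $Z'$. Let $\iota$ and $\iota_\tau$ be the information densities between $X$ and the observations before and after this addition, conditional on $(\Omega,S^r)$. Then $\mathbb E\iota=I^-(\rho)$.

Let $e^{\zeta_\tau}$ be the conditional density of the new observation given $\mathcal O^-(\rho)$, divided by the Gaussian density with the same mean and identity covariance. Both densities are evaluated at the observed value. Then $\mathbb Ee^{-\zeta_\tau}=1$, and

$$\iota_\tau-\iota=\|\sqrt{\gamma(\tau)}\odot E\|^2+2\,\mathrm{Re}\,Z'^H(\sqrt{\gamma(\tau)}\odot E)-\zeta_\tau.$$

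Jensen's inequality gives $\mathbb E\max_\tau(-\zeta_\tau)\le\Lambda$. Since $\|E\|^2\le4D$, (P3) bounds the expected maximum of the middle term by $C\sqrt{D\Lambda}$. Both errors are at most $CD\theta^6\le CD\theta/K$. Combining this with (12) and (13),

$$I_r(\rho)\ge\mathbb E\min_{\tau\in\mathcal T}\{\iota_\tau+\psi(\tau)\}-CD\theta/K. \tag{14}$$

*Step 5: Removing the dependence on fading and noise.* Put $f_\tau=\mathbb E[\iota_\tau|X,\Omega]$. We claim that

$$\mathbb E\max_{\tau\in\mathcal T}(f_\tau-\iota_\tau)\le C\sqrt{BD\Lambda}\le CD\theta/K. \tag{15}$$

Condition on $(X,\Omega)$. Let $\pi$ be the law of $X$ given $(\Omega,S^r)$, and write $d=X-X'$ for $X'\sim\pi$. Then $\|d_t\|^2\le4BN$. Let $\mathbf H$ and $z$ be the block diagonal fading matrix and the noise of the remaining outputs. Write the two reference observations jointly as $\mathbf AX+Z$, where $\|\mathbf A\|^2\le2$. Then $\iota_\tau=T_\tau-\|z\|^2$, with

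$$T_\tau=-\log\int\exp\big(-\|\mathbf Hd+z\|^2-\|\mathbf Ad\|^2-2\,\mathrm{Re}\,Z^H\mathbf Ad\big)\,\pi(dX').$$

The term $\|z\|^2$ does not depend on $\tau$, so it suffices to bound $\mathbb E\max_\tau(\mathbb ET_\tau-T_\tau)$.

The function $T_\tau$ is $C\sqrt D$-Lipschitz in $Z$. By (P3), replacing it with $\bar T_\tau=\mathbb E_ZT_\tau$ costs at most $C\sqrt{D\Lambda}$.

Let $\langle\cdot\rangle$ denote the average under the normalized integrand. Nonnegativity of relative entropy gives

$$\langle\|\mathbf Hd+z\|^2\rangle\le T_\tau+\log\int e^{-\|\mathbf Ad\|^2-2\,\mathrm{Re}\,Z^H\mathbf Ad}\,\pi(dX').$$

The last integral has mean one over $Z$. Hence $\mathbb E_Z\langle\|\mathbf Hd+z\|^2\rangle\le\bar T_\tau$.

The map $(\mathbf W,z)\mapsto\mathbf Hd+z$ is $\sqrt{5B}$-Lipschitz, because the couplings are at most $1/N$. Differentiation now gives $\|\nabla\bar T_\tau\|\le2\sqrt{5B\bar T_\tau}$. Thus $\varphi_\tau=\sqrt{\bar T_\tau}$ is $\sqrt{5B}$-Lipschitz in $(\mathbf W,z)$. Jensen's inequality gives $\mathbb E\varphi_\tau^2\le CD$, and

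$$\mathbb E\varphi_\tau^2-\varphi_\tau^2\le\mathrm{Var}\,\varphi_\tau+2(\mathbb E\varphi_\tau)\,|\varphi_\tau-\mathbb E\varphi_\tau|.$$

Another application of (P3) proves (15).

*Step 6: The extension.* Let $\hat\tau$ minimize $f_\tau+\psi(\tau)$ over $\mathcal T$, with ties broken in a fixed order. It is a function of $(X,\Omega)$. Put $S^{r+1}=(S^r,\hat\tau)$.

The quantity $f_{\hat\tau}$ is the relative entropy of the law of the observations given $(X,\Omega)$, with respect to a law determined by $(\Omega,S^{r+1})$. Conditional mutual information is the smallest mean value of such a relative entropy. Therefore $\mathbb Ef_{\hat\tau}\ge I_{r+1}(\rho)$. By (14) and (15),

$$I_r(\rho)\ge I_{r+1}(\rho)+\mathbb E\psi(\hat\tau)-CD\theta/K.$$

Using the same $\rho$ in the definition of $\Pi_{r+1}$ proves (9). ∎

## Appendix C: Proof of Lemma 1

Theorem 1(a) gives $\mathcal I(p)\le\mathcal V(p)+2|p|N^{-1/2}$.

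For the other direction, let $x\sim\mathcal{CN}(0,\mathrm{diag}(p))$, and add the reference observation with parameter $\rho\mathbf 1$, where $\rho=N^{-1/3}$. This adds at most $\rho|p|$ nats. Replace the antennas one at a time.

When antenna $i$ is replaced, let $\mathbf K\preceq\rho^{-1}\mathbf I$ be the covariance of $x$ given the other current observations. Put $\mathbf K_i=\mathrm{diag}(\sqrt{g_i})\,\mathbf K\,\mathrm{diag}(\sqrt{g_i})$. The antenna contributes $\mathbb E\log(1+\eta)$, where

$$\eta=w^T\mathbf K_i\bar w,\qquad q=\mathbb E\eta\le|p|/N.$$

Deleting another antenna changes $\mathbf K$ by a positive semidefinite matrix of rank at most one and norm at most $1/\rho$. The Efron–Stein inequality therefore gives

$$\mathrm{Var}\,\eta=\mathbb E\,\mathrm{tr}\,\mathbf K_i^2+\mathrm{Var}(\mathrm{tr}\,\mathbf K_i)\le\frac q{N\rho}+\frac1{N\rho^2}.$$

Choose $\tau_i=1/(1+q)$. Taylor's theorem and (8) give

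$$\mathbb E\log(1+\eta)\ge\tau_iq+\psi(\tau_i)-\tfrac12\mathrm{Var}\,\eta.$$

By (P1), adding $\tau_ig_i$ to the reference parameter contributes at most $\tau_iq$. After $N$ replacements,

$$\mathcal I(p)+\rho|p|\ge L(p,\tau)-\frac{|p|}{2N\rho}-\frac1{2\rho^2}.$$

Since $L(p,\tau)\ge\mathcal V(p)$, the lemma follows. ∎

## Appendix D: Proof of Lemma 2

*Step 1: An exchange inequality.* For $p'\le p''$ and any $\sigma$,

$$L_k\big(p'',\sigma\wedge\tau_k^*(p'')\big)-L_k(p',\sigma)\le\mathcal V_k(p'')-\mathcal V_k(p'). \tag{16}$$

To see this, write $\tau=\tau_k^*(p'')$. By linearity, the nonnegative vectors $\gamma_k(\tau)-\gamma_k(\sigma\wedge\tau)$ and $\gamma_k(\sigma\vee\tau)-\gamma_k(\sigma)$ are equal. For scalars $q,g,\delta\ge0$, the quantity

$$\log\frac{1+q(g+\delta)}{1+qg}$$

is nondecreasing in $q$ and nonincreasing in $g$. Also, $\psi(\sigma\wedge\tau)+\psi(\sigma\vee\tau)=\psi(\sigma)+\psi(\tau)$. Hence

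$$L_k(p'',\sigma\wedge\tau)+L_k(p',\sigma\vee\tau)\le L_k(p'',\tau)+L_k(p',\sigma).$$

This implies (16).

*Step 2: Candidate splits.* Write

$$\Phi(\gamma)=I(X;X_\gamma),\qquad \Phi_k(\gamma)=I(X;X_\gamma|\Omega_k),\qquad a=\gamma_1(\sigma_1),\qquad b=\gamma_2(\sigma_2).$$

Lemma 3 gives a vector $\bar v\le p$ for $(\Phi_1,a)$ and a vector $\bar u\le p$ for $(\Phi_2,b)$. Define the boxes

$$\mathcal B_1=\{0\le u\le\bar u:\ u_j=0\text{ if }a_j<b_j\},\qquad \mathcal B_2=\{0\le v\le\bar v:\ v_j=0\text{ if }a_j\ge b_j\}.$$

Every $(u,v)\in\mathcal B_1\times\mathcal B_2$ gives a beam split.

Since $\Phi(\gamma)\le\ell(p,\gamma)$, the infimum in $r_k$ is at most $\mathcal V_k(p)$. Lemma 3 at $\gamma=0$ gives $\Phi_1(a)\ge\ell(\bar v,a)\ge\ell(v,a)$. Therefore

$$r_1\le\mathcal V_1(p)-L_1(v,\sigma_1)\le\mathcal V_1(p)-\mathcal V_1(v)=c_1+d_1.$$

In the same way, $r_2\le c_2+d_2$. These two bounds hold for every candidate.

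*Step 3: Choice of the split.* Given $(u,v)$, put

$$\sigma_k'=\sigma_k\wedge\tau_k^*(u+v),\qquad a'=\gamma_1(\sigma_1')\le a,\qquad b'=\gamma_2(\sigma_2')\le b.$$

These vectors depend continuously on $(u,v)$. Map $(u,v)$ to the set

$$\arg\max_{u'\in\mathcal B_1}\{\ell(u',a')-\ell(u',b)\}\ \times\ \arg\max_{v'\in\mathcal B_2}\{\ell(v',b')-\ell(v',a)\}.$$

Each objective is a sum of one-variable functions that are strictly monotone or constant. The image is thus a nonempty face of the product box, and the map has a closed graph. By Kakutani's theorem, it has a fixed point. Fix such a point $(u,v)$.

*Step 4: The sum bound.* For every $\gamma$,

$$\Phi(\gamma)-\Phi_1(\gamma)=I(\Omega_1;X_\gamma)\le I(\Omega_1;\Omega_2)+\Phi_2(\gamma). \tag{17}$$

We apply this at $\gamma=b'$. If $b'_j>a_j$, then $b_j>a_j$, so coordinate $j$ is not forced to zero in $\mathcal B_2$. By Lemma 3 and the fixed-point property,

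$$\begin{aligned}\Phi_1(b')-\Phi_1(a)&\le\Phi_1(a\vee b')-\Phi_1(a)\le\ell(\bar v,a\vee b')-\ell(\bar v,a)\\&=\max_{v'\in\mathcal B_2}\{\ell(v',b')-\ell(v',a)\}=\ell(v,b')-\ell(v,a).\end{aligned} \tag{18}$$

Since $b'\le b$ and $u\le\bar u$, Lemma 3 also gives

$$\Phi_2(b')-\Phi_2(b)\le\ell(\bar u,b')-\ell(\bar u,b)\le\ell(u,b')-\ell(u,b). \tag{19}$$

The supports of $u$ and $v$ are disjoint, so $\ell(u,b')+\ell(v,b')=\ell(u+v,b')$.

Bound the infimum in $r_1$ by $\mathcal V_1(p)$, and the infimum in $r_2$ by its value at $\sigma_2'$. From (17)–(19), and then (16),

$$\begin{aligned}r_1+r_2-I(\Omega_1;\Omega_2)&\le\mathcal V_1(p)-L_1(v,\sigma_1)+L_2(u+v,\sigma_2')-L_2(u,\sigma_2)\\&\le\mathcal V_1(p)-\mathcal V_1(v)+\mathcal V_2(u+v)-\mathcal V_2(u)\\&=c_1+d_1+d_2.\end{aligned}$$

The same argument at $\gamma=a'$, with the users exchanged, gives the bound $c_2+d_1+d_2$ for the same split. ∎

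## Appendix E: Proof of Theorem 2

*Achievability.* This is Marton's scheme without binning [29, Chapter 8]. Split $m_k$ into a private part of rate $\min(R_k,d_k)$ and a remainder. A Gaussian cloud codeword with powers $p-u-v$ carries $m_0$ and both remainders. For each cloud codeword, independent Gaussian codebooks with powers $u$ and $v$ carry the private parts. The BS sends the sum and codes across the time-sharing modes.

User 1 decodes the cloud and its own private codeword, treating the third signal as noise. Up to an arbitrarily small back-off, the superposition coding conditions are that the private rate be at most $d_1$ and that

$$R_0+R_1+(R_2-d_2)_+\le c_1+d_1.$$

Both follow from the choice of rates and (5) with $F=\mathcal I$. User 2 is treated in the same way. Hence $\mathcal R(\mathcal I)\subset\mathcal C$.

*Converse.* If $\varepsilon>1$, the claim is immediate, because all three regions lie in $[0,PN]^3$. Assume that $\varepsilon\le1$, and put

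$$\delta=PN\varepsilon^{1/30},\qquad B=P\varepsilon^{-1/28}.$$

Take a sequence of reliable codes, and let $\Omega_k=(m_0,m_k)$. By Fano's inequality,

$$n(R_0+R_k)\le I(X;Y_k)-I(X;Y_k|\Omega_k)+o(n). \tag{20}$$

Replace $x_t$ by zero whenever $\|x_t\|^2>BN$. The expected fraction of affected times is at most $P/B$. Conditioning on the set of these times changes a mutual information by at most $n\log2$. By the Gaussian maximum-entropy bound and Jensen's inequality, the outputs at these times carry at most $nN(P/B)\log(1+B)$ nats. Each term in (20) therefore changes by at most $Cn\delta$, and no beam power increases. From now on, $X$ is the truncated block.

Apply Theorem 1(b) to $(X,\Omega_k)$ and channel $k$, obtaining $S_k$. Put $S=(S_1,S_2)$, so that $H(S)\le Cn\delta$. Further conditioning on $S$ cannot increase the information between $X$ and a noisy observation of $X$. Thus

$$I(X;Y_k|\Omega_k)\ge I(X;X_{\gamma_k(S_k)}|\Omega_k,S)+\mathbb E\psi(S_k)-Cn\delta. \tag{21}$$

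Also, $I(X;Y_k)\le H(S)+I(X;Y_k|S)$. Bound the last term by applying Theorem 1(a) conditionally on each value of $S$.

Let $r_k(s)$ be the quantity in Lemma 2 for the conditional law given $S=s$, with $\sigma_k=s_k$. Then (20) and (21) give

$$n(R_0+R_k)\le\mathbb Er_k(S)+Cn\delta+o(n). \tag{22}$$

Since $I(\Omega_1;\Omega_2|S)\le nR_0+H(S)+o(n)$, adding the two inequalities (22) gives

$$n(R_0+R_1+R_2)\le\mathbb E[r_1(S)+r_2(S)]-I(\Omega_1;\Omega_2|S)+Cn\delta+o(n). \tag{23}$$

For each $s$, Lemma 2 provides a split of the block, that is, one beam split for each time $t$. Draw $s$ according to the law of $S$, and draw $t$ uniformly. The resulting random split has finitely many values and satisfies $\mathbb Ep\in\mathcal P$. By (22) and (23), for large $n$ the rates satisfy (5) with $F=\mathcal V$, up to an additive $C\delta$.

By Lemma 1, passing between $\mathcal V$ and $\mathcal I$ changes each right side of (5) by at most $CPN^{2/3}\le C\delta$. All these right sides are nonnegative. Hence the triple with entries $(R_i-C\delta)_+$ lies in both $\mathcal R(\mathcal V)$ and $\mathcal R(\mathcal I)$. The same observation gives $\mathrm{dist}(\mathcal R(\mathcal V),\mathcal R(\mathcal I))\le C\delta$. Together with achievability, this proves the theorem. ∎

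## Appendix F: Proof of Theorem 3

*Step 1: A perturbation bound.* Suppose that two fading matrices can be coupled so that $\mathbb E\|\mathbf H-\mathbf H'\|_F^2\le\lambda^3N$, with $0<\lambda\le\frac12$. We show that, for every $(X,\Omega)$,

$$|I(X;Y|\Omega)-I(X;Y'|\Omega)|\le\lambda\big(\mathbb E\|X\|^2+3nN\big). \tag{24}$$

Reveal both matrices, which changes neither information. Reveal also $X_{\lambda\mathbf 1}=\sqrt\lambda X+Z$, which adds at most $\lambda\mathbb E\|X\|^2$. At each time, the output of $\mathbf H$ is the sum of

$$\mathbf H'x_t+\sqrt{1-\lambda}\,z_t'\qquad\text{and}\qquad(\mathbf H-\mathbf H')x_t+\sqrt\lambda\,z_t'',$$

where the two noises are independent and standard.

Adding noise increases differential entropy. Hence the first components carry at most $I(X;Y'|\Omega)-nN\log(1-\lambda)$ nats. Given $X_{\lambda\mathbf 1}$, the block $X$ equals $-Z/\sqrt\lambda$ up to a known shift. Hence the second components carry at most $n\,\mathbb E\|\mathbf H-\mathbf H'\|_F^2/\lambda^2\le nN\lambda$ nats. Adding these bounds, and then exchanging $\mathbf H$ and $\mathbf H'$, proves (24).

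*Step 2: Approximation by circular convolutions.* Realize the field of $\mathbf A_{lk}$ by filtering Gaussian white noise on $\mathbb Z^2$ with frequency response $\sqrt{s_{lk}}$. Let $f$ be the Fejér mean of $\sqrt{s_{lk}}$ of degree $d=\lfloor\sqrt N\rfloor$ in each variable. Then $0\le f\le1$ and $\|f-\sqrt{s_{lk}}\|_{L^2}\to0$.

Define $\mathbf A'_{lk}$ by applying the filter $f$ circularly to the same noise on the $N\times M_l$ rectangle. Circular and ordinary convolution differ at no more than $2d(N+M_l)$ entries, and every entry has variance at most one. Thus

$$\mathbb E\|\mathbf A_{lk}-\mathbf A'_{lk}\|_F^2\le2NM_l\|f-\sqrt{s_{lk}}\|_{L^2}^2+16d(N+M_l)=o(N^2).$$

In the DFT bases, $\mathbf A'_{lk}$ has independent centered circular Gaussian entries with variances at most one. The receive basis is the same for every $l$. The resulting channels $\mathbf H'_k$ therefore have the form (1) and satisfy Assumption 1. Moreover, $\mathbb E\|\mathbf H_k-\mathbf H_k'\|_F^2=o(N)$.

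*Step 3: Transfer of the converse.* By (24), any reliable code for (6) satisfies (20) for the channels $\mathbf H_k'$, with an additional error $n\cdot o(N)$. The converse in Appendix E uses reliability only through (20). It therefore places the rates within $o(N)$ of the rate-splitting region of $(\mathbf H_1',\mathbf H_2')$.

By (24) for Gaussian inputs, that region is within $o(N)$ of the region $\mathcal R(\mathcal I)$ of (6). The achievability argument applies to (6) unchanged. ∎
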